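# Quantum and Finite-Sum Lower Bounds for Nonconvex Nonsmooth Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic compositional optimization (SCO) minimizes $f(g(x))$, where $f$ and $g\colon\mathbb R^d\to\mathbb R^m$ are expectations. For Lipschitz, nonconvex and nonsmooth components, known gradient-free methods find a $(\delta,\epsilon)$-Goldstein stationary point with $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ queries. We ask how much can be gained when $g$ is an average of $n$ components, or when the oracles accept quantum queries. Treating the problem constants as fixed, we prove that the complexity is $\tilde\Theta(\sqrt{d\kappa}\,\delta^{-1}\epsilon^{-2})$, with $\kappa=\min\{n,d\delta^{-2}\epsilon^{-2}\}$ for classical algorithms and $\kappa=\min\{m,n,d\delta^{-2}\epsilon^{-2}\}$ for quantum algorithms. This holds when $m\ge2d$, $\kappa$ is at least of order $d\epsilon^{-2}$, and $d$ and $1/\epsilon$ exceed polylogarithmic thresholds. In this range the inner dimension decides whether a quantum speedup exists. The lower bounds allow gradient and Jacobian queries, while the matching method uses only function values.

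## 1 Introduction

This paper concerns the query complexity of the SCO problem

$$\min_{x\in\mathbb R^d}\Phi(x)\triangleq f(g(x)),\qquad f(y)\triangleq\mathbb E_\xi[F(y;\xi)],\qquad g(x)\triangleq\mathbb E_\zeta[G(x;\zeta)].\tag{1}$$

Here $\xi$ and $\zeta$ are independent, and $F(\cdot;\xi)\colon\mathbb R^m\to\mathbb R$ and $G(\cdot;\zeta)\colon\mathbb R^d\to\mathbb R^m$ are Lipschitz. Neither convexity nor smoothness is assumed.

Liu, Luo and Low [1] showed that $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ function values suffice to find a $(\delta,\epsilon)$-Goldstein stationary point, and asked for lower bounds. Their methods estimate each inner value from a batch of order $d^2\delta^{-2}\epsilon^{-2}$. There are two natural ways to make this step cheaper. One is finite-sum structure, which their portfolio application has. The other is quantum mean estimation, which improves the dependence on $\epsilon$ for problems without composition [13].

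We determine how far these two resources go. Our hard instance forces any algorithm to solve a long sequence of unrelated mean estimation problems, each to accuracy about $\delta\epsilon/\sqrt d$. Conversely, we show that once such estimates are available along the trajectory, the remaining cost is the single-level gradient-free rate, up to logarithms. Table 1 lists the consequences. In particular, on the class studied in [1], where $m$ is unrestricted, quantum queries save at most logarithmic factors in the parameter range of the table.

**Table 1:** Query complexity with the problem constants fixed and $b\asymp d\delta^{-2}\epsilon^{-2}$. The lower bounds assume $m\ge2d$ and that $d$ and $1/\epsilon$ exceed polylogarithmic thresholds.

| Algorithms | Inner function | Complexity | Reference |
|---|---|---|---|
| GFCOM$^+$ | general | $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ | [1] |
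| Quantum, $d\epsilon^{-2}\lesssim m\le b$ | general | $\tilde\Theta(\sqrt{dm}\,\delta^{-1}\epsilon^{-2})$ | Corollary 5.2 |
| Quantum with $m\ge b$, or classical | general, $\delta\lesssim1$ | $\tilde\Theta(d\delta^{-2}\epsilon^{-3})$ | Corollary 5.2 |
| Quantum with $m\ge n$, or classical | $n$ terms, $d\epsilon^{-2}\lesssim n\le b$ | $\tilde\Theta(\sqrt{dn}\,\delta^{-1}\epsilon^{-2})$ | Corollary 5.2 |

## 2 Related Work

This section covers compositional problems, single-level nonsmooth problems and quantum query complexity.

### 2.1 Stochastic Compositional Optimization

Non-asymptotic analysis of SCO goes back to Wang et al. [2]. For smooth components, Zhang and Xiao [3] obtained the dimension-free rates $\mathcal O(\epsilon^{-3})$ for expectations and $\mathcal O(n+\sqrt n\epsilon^{-2})$ for finite sums. Zhang and Lan [4] proved a lower bound of order $\epsilon^{-2}$ for convex problems with a nonsmooth outer function. Yao et al. [5] treated structured nonsmooth outer functions with smooth inner functions. The closest work is [1]. We know of no earlier lower bound for its setting that exploits the composition.

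### 2.2 Complexity of Nonconvex Nonsmooth Optimization

Zhang et al. [6] gave the first finite-time guarantees for Goldstein stationarity. Without composition, $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients [7] or $\mathcal O(d\delta^{-1}\epsilon^{-3})$ stochastic values [8] suffice. Kornowski [9] showed that exact gradients do not improve the first rate. Xia and Yuan [10] matched the second in high dimension for a range of initial gaps, which they widened by nesting chains recursively. Hiding a slope in a thin slab by concentration of measure is an idea we take from [11, 12].

### 2.3 Quantum Query Complexity

Liu et al. [13] solved the single-level problem with $\tilde{\mathcal O}(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ quantum value queries. Cornelissen et al. [14] showed that the quantum advantage for mean estimation depends on the dimension, and we use their estimator. Garg et al. [15] and Zhang and Li [16] ruled out quantum speedups for nonsmooth convex and smooth nonconvex problems in high dimension. Like them, we use the hybrid argument of [17]. We combine it with the polynomial method for parities [18] and a counting argument in the spirit of [19].

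## 3 Preliminaries

This section fixes the problem class, the oracles and the smoothing that we use.

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B_r(x)$ for a closed ball. The median of three numbers is $\operatorname{med}$, and $\langle\!\langle t\rangle\!\rangle\triangleq\operatorname{med}\{0,t,1\}$. The assumptions are those of [1].

**Assumption 3.1.** *The components $F(\cdot;\xi)$ and $G(\cdot;\zeta)$ have Lipschitz constants $L_f(\xi)$ and $L_g(\zeta)$ with $\mathbb E[L_f^2]\le G_f^2$ and $\mathbb E[L_g^2]\le G_g^2$.*

**Assumption 3.2.** *For every $x$, we have $\mathbb E\|G(x;\zeta)-g(x)\|^2\le\sigma_0^2$.*

**Assumption 3.3.** *The initial point satisfies $\Phi(x_0)-\inf\Phi\le R$.*

For finite $n$, we also assume that $\zeta$ is uniform on a known set of at most $n$ elements. The value $n=\infty$ imposes no restriction. Let $L\triangleq G_fG_g$, and suppose throughout that $\epsilon\le L$ and $\delta\le R/L$. Define

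$$b\triangleq\frac{dG_f^2\sigma_0^2}{\delta^2\epsilon^2},\qquad \kappa\triangleq\begin{cases}\min\{n,b\}&\text{(classical)},\\ \min\{m,n,b\}&\text{(quantum)},\end{cases}\qquad\mu\triangleq\min\{n,\sqrt{b\kappa}\}.$$

We always have $\mu\ge\kappa$, with equality in the classical case. A tilde hides powers of

$$\Lambda\triangleq\log\Big(e\,d\Big(1+\frac{\sigma_0}{G_g\delta}\Big)\frac R{\delta\epsilon}\Big).$$

*Remark 3.4.* Replacing $G$ by $G(x_0+\delta\,\cdot)/(G_g\delta)$ and $F$ by $F(G_g\delta\,\cdot)/(L\delta)$ gives $\delta=G_f=G_g=1$ and $x_0=0$. It turns $(\epsilon,\sigma_0,R)$ into $(\epsilon/L,\ \sigma_0/(G_g\delta),\ R/(L\delta))$ and preserves $b,\kappa,\mu,\Lambda$. All constructions and proofs use these units, in which $\epsilon\le1\le R$.

### 3.2 Convergence Criterion and Oracles

**Definition 3.5** ([6]). *Let $\partial_\delta\Phi(x)$ be the convex hull of the Clarke subdifferentials of $\Phi$ over $\mathbb B_\delta(x)$. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\epsilon$.*

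A query names a component, $F(\cdot;\xi)$ or $G(\cdot;\zeta)$, and a point. Samples may be reused, and chosen freely when their range is finite. An oracle is *local* if its answer is the same for any two components that agree near the query point. Values, gradients and Jacobians are examples.

A classical algorithm is adaptive and randomized. A quantum algorithm applies the unitary

$$|\text{query}\rangle|v\rangle\mapsto|\text{query}\rangle|v\oplus\text{answer}\rangle$$

and can prepare the sample distributions in superposition, as in [13, 14]. Our lower bounds hold at every encoding precision. Our upper bounds ignore rounding errors, as is customary.

An algorithm *solves* Problem (1) if, on every instance, it returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$.

### 3.3 Randomized Smoothing

For Lipschitz $\varphi$ and $Z\sim\mathcal N(0,I_d)$, let $\varphi_\rho(x)\triangleq\mathbb E[\varphi(x+\rho Z)]$. Then

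$$\nabla\varphi_\rho(x)=\mathbb E[\nabla\varphi(x+\rho Z)]=\mathbb E[\varphi(x+\rho Z)Z]/\rho.$$

For any scalar random variable $X$, Cauchy–Schwarz in each unit direction gives

$$\|\mathbb E[XZ]\|^2\le\mathbb E[X^2].\tag{2}$$

## 4 Lower Bounds for Nonconvex Nonsmooth SCO

We first describe a random instance and then state the bound it yields.

### 4.1 The Hard Instance

The instance consists of $T$ traps that must be left in order. The way out of trap $t$ leads towards a hidden point $q_t$. At points nearly orthogonal to $q_t$, the slope towards $q_t$ changes the objective by only $\tilde{\mathcal O}(\epsilon/\sqrt d)$. A Lipschitz outer function can therefore erase this slope unless its argument is that close to the true inner mean. A binary counter orders the traps using only $\mathcal O(\log T)$ blocks of variables.

Fix positive integers $J,k,M$ and an amplitude $a\le\sigma_0$, and let $A\triangleq\max\{1,a\}$. Split $x$ into blocks $z_1,\dots,z_J$ of dimension $\lfloor d/J\rfloor$, ignoring leftover coordinates. Set

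$$r_j\triangleq1000\cdot2^jA,\qquad D_0\triangleq200,\qquad D_j\triangleq2D_{j-1}+2r_j.$$

Take a complete binary tree of height $J$. Number its $T=2^J-1$ internal nodes, called *gates*, in in-order, and its $T+1$ leaves from left to right. Thus leaf $t$ is the last leaf of the left subtree of gate $t$, and leaf $t+1$ is the first leaf of its right subtree. In formulas indexed by $t$, we let $j$ be the height of gate $t$ and write $z=z_j$ and $r=r_j$.

For each $t\in[T]$, independently draw $q_t$ uniformly from the sphere of radius $r$ in block $j$, and draw a uniform sign array $s_t\in\{\pm1\}^{k\times M}$. Let $\zeta=(i,l)$ be uniform on $[k]\times[M]$. With $e_i$ the standard basis of $\mathbb R^k$, define $\theta_t\triangleq\mathbb E_\zeta[a\,s_{t,i,l}\,e_i]$ and

$$\begin{aligned}
\phi_t&\triangleq\|z\|+3\|z-q_t\|-3r,&\ell_t&\triangleq\operatorname{med}\{-200,\ \phi_t-199,\ 0\},\\
\phi_t^0&\triangleq\|z\|+3\sqrt{\|z\|^2+r^2}-3r,&\ell_t^0&\triangleq\operatorname{med}\{-200,\ \phi^0_t-199,\ 0\},\\
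c_t&\triangleq\min\{0,\ \phi_t+1\},&\lambda_t&\triangleq16\|z-q_t\|/r.
\end{aligned}$$

We attach a scalar function $\Psi(x,y)$, with $y\in\mathbb R^k$, and a vector function $Y(x;\zeta)$ to every node. Both vanish at leaf $T+1$. At leaf $t\le T$,

$$\Psi\triangleq\operatorname{med}\Big\{\ell_t-\frac{\|y-\theta_t\|}{20\epsilon},\ \ \ell_t^0,\ \ \ell_t+\frac{\|y-\theta_t\|}{20\epsilon}\Big\},\qquad Y\triangleq a\,s_{t,i,l}\,e_i.\tag{3}$$

At gate $t$, with children $\mathrm L$ and $\mathrm R$,

$$\begin{aligned}
\Psi&\triangleq c_t-D_{j-1}+\langle\!\langle\lambda_t-5\rangle\!\rangle(\Psi_{\mathrm L}+D_{j-1})+\langle\!\langle2-\lambda_t\rangle\!\rangle\Psi_{\mathrm R},\\
Y&\triangleq\langle\!\langle\lambda_t-4\rangle\!\rangle Y_{\mathrm L}+\langle\!\langle3-\lambda_t\rangle\!\rangle Y_{\mathrm R}.
\end{aligned}\tag{4}$$

The instance is

$$G(x;\zeta)\triangleq\big(x/2,\ Y_{\rm root}(x;\zeta)\big),\qquad f(x/2,y)\triangleq10\epsilon\Big(\sum_{j=1}^J\|z_j\|+\Psi_{\rm root}(x,y)\Big),\tag{5}$$

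with $F(\cdot;\xi)=f$. If $m>d+k$, we pad $G$ with zeros that $f$ ignores.

### 4.2 Complexity Analysis

The following theorem covers both models, each with its own value of $\kappa$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that $m\ge2d$, $\min\{d,L/\epsilon\}\ge C\Lambda^2$ and $\kappa\ge C\Lambda^3$. Every classical or quantum algorithm that solves Problem (1) under Assumptions 3.1–3.3 with a local oracle needs*

$$\Omega\left(\frac1{\Lambda^3}\Big(\mu+\frac R{\delta\epsilon}\min\Big\{\mu,\ \frac{L\sqrt{d\kappa}}\epsilon\Big\}\Big)\right)$$

*queries. This holds even if the outer function is deterministic and every inner component is $G_g$-Lipschitz.*

For small sums we have $\kappa=\mu=n$, which gives the next result.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, if $n\le\min\{m,b,dL^2\epsilon^{-2}\}$, then even quantum algorithms need $\tilde\Omega(nR\delta^{-1}\epsilon^{-1})$ queries.*

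### 4.3 Discussion

Corollary 4.2 charges almost a full pass over the data for each decrease of $\delta\epsilon$. Hence the dimension-free $\sqrt n$ dependence of smooth SCO [3] does not survive without smoothness. Theorem 4.1 also applies to first-order oracles, so the dimension-free rate of [7] does not survive composition.

The two models differ in how accurately a trap must ask for the row sums of $s_t$. A classical algorithm must read a constant fraction of the signs to locate the sums within a small multiple of $\sqrt M$. For quantum algorithms, we require most sums exactly, and thus their parities. This favors many short rows, and the number of rows is limited by $m$.

## 5 A Matching Gradient-Free Method

This section shows that Theorem 4.1 is tight up to logarithms when $\kappa\ge dL^2\epsilon^{-2}$.

### 5.1 The Algorithm

Section 4.3 of [1] points out that random perturbations obstruct variance reduction for the inner function, because perturbed points stay far apart. We address this in two steps. First, we keep accurate estimates $\bar y\approx g(\bar x)$ only at unperturbed *anchors* $\bar x$, using a dyadic form of recursive estimation [22]. Second, we generate perturbed points by a branching random walk, so that most of them lie near a point where $g$ has already been estimated. Branching paths were used for a different multilevel estimation problem in [21].

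Let $\rho\triangleq1/(8\sqrt{d\Lambda})$ and $\rho_j^2\triangleq2^{-j-1}\rho^2$ for $j\ge-1$.

> **Algorithm 1:** Tree$(x,\bar x,\bar y,h)$
>
> 1. At each node $\nu$ of depth $j\in\{0,\dots,h\}$ of a complete binary tree, draw independent $w_\nu,u_\nu\sim\mathcal N(0,\rho_j^2I)$. Let $g_\nu$ be the average of $G(\cdot;\zeta)$ over $2^{h-j}$ fresh samples.
> 2. For each leaf, draw $\xi$ and index the nodes on its path by $0,\dots,h$. Set $p_{-1}=\bar x$, $p_j=x+w_0+\dots+w_j+u_j$ and
> $$H=F\Big(\bar y+\sum_{j=0}^h\big(g_j(p_j)-g_j(p_{j-1})\big);\ \xi\Big).$$
> 3. Let $H^{(j)}$ be the same value with $u_j$ replaced by $-u_j$. Set $U_j=(H-H^{(j)})u_j/(2\rho_j^2)$ and $U=\sum_jU_j$.
> 4. **Return** the average $V_h$ of $U$ over the leaves.

We randomize the depth as in [20]. For each $h\in[h_*]$, with probability $2^{-h}$ we set

$$v=V_0+2^h(V_h-V_{h-1}),\tag{6}$$

where $V_h$ and $V_{h-1}$ share the vectors $w_\nu$. With the remaining probability we set $v=V_0$. This estimator drives the online-to-nonconvex conversion of [7].

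> **Algorithm 2:** Anchored gradient-free method $(K,N,\eta,\gamma)$
>
> Set $\bar x_0=0$. **For** $i=0,\dots,K-1$:
>
> 1. If $i=0$, let $\bar y_0$ estimate $g(\bar x_0)$ to accuracy $\gamma$. Otherwise, let $2^l$ be the largest power of two dividing $i$. Obtain $\bar y_i$ by adding to $\bar y_{i-2^l}$ an estimate of $g(\bar x_i)-g(\bar x_{i-2^l})$ with accuracy $\gamma$.
> 2. Set $x=\bar x_i$ and $\Delta=0$. Repeat $N$ times: compute $v$ by (6) at $x+\vartheta\Delta$, with $\vartheta\sim{\rm Unif}[0,1]$ and anchor $(\bar x_i,\bar y_i)$; replace $x$ by $x+\Delta$; replace $\Delta$ by the projection of $\Delta-\eta v$ onto $\mathbb B_{1/(2N)}(0)$.
> 3. Set $\bar x_{i+1}=x$.
>
> **Return** $\bar x_i$ for a uniform $i\in\{0,\dots,K-1\}$.

Step 1 uses the cheapest available estimator from Lemma A.1. It is the only step that uses quantum queries or finite-sum structure.

### 5.2 Convergence Analysis

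**Theorem 5.1.** *Under Assumptions 3.1–3.3, Algorithm 2 with the parameters of Appendix C solves Problem (1) using*

$$\tilde{\mathcal O}\Big(\mu+\frac{LR\sqrt{d\kappa}}{\delta\epsilon^2}+\frac{dL^2R}{\delta\epsilon^3}\Big)$$

*function value queries, in both the classical and the quantum model.*

The last term is the single-level rate of [8]. If $\kappa\ge dL^2\epsilon^{-2}$, the middle term dominates it, and $\mu\ge\kappa\ge L\sqrt{d\kappa}/\epsilon$. The two theorems then match.

**Corollary 5.2.** *Suppose that $m\ge2d$, $\min\{d,L/\epsilon\}\ge C\Lambda^2$ and $\kappa\ge dL^2\epsilon^{-2}$. In both models, with or without derivatives, the query complexity of Problem (1) under Assumptions 3.1–3.3 is*

$$\tilde\Theta\Big(\mu+\frac{LR\sqrt{d\kappa}}{\delta\epsilon^2}\Big).$$

## 6 Conclusion

In the range of Corollary 5.2, we have determined the quantum and finite-sum complexity of nonconvex nonsmooth SCO up to logarithms. In the term that grows with $R$, quantum access replaces the effective number of inner components by the inner dimension whenever the latter is smaller.

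Our bounds need not match outside this range. For example, if $2d\le m<dL^2\epsilon^{-2}\le\min\{n,b\}$, the quantum bounds differ by a factor of up to $L/\epsilon$. Theorem 4.1 also does not cover $m<2d$. Both cases remain open.

---

Appendix A collects general tools. Appendix B proves the lower bound, and Appendix C analyzes Algorithm 2.

## A Supporting Lemmas

**Lemma A.1** ([23, 14]). *Let $X(\zeta)\in\mathbb R^m$ be computable with $\mathcal O(1)$ queries, with $\mathbb E\|X-\mathbb EX\|^2\le\varsigma^2$, and let $u=\varsigma/\gamma$. With probability $1-\beta$, the mean can be estimated to accuracy $\gamma$ using $\mathcal O((1+u^2)\log(2/\beta))$ classical queries. It can also be estimated using $\mathcal O(1+\sqrt m\,u)$ quantum queries, up to factors polylogarithmic in $m$, $u$ and $1/\beta$. Enumeration computes it with $\mathcal O(n)$ queries.*

**Lemma A.2.** *For Lipschitz $\varphi$ and $u\sim\mathcal N(0,\varsigma^2I_d)$, we have*
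$$\mathbb E\Big\|\frac{(\varphi(u)-\varphi(-u))u}{2\varsigma^2}\Big\|^2\le6d\,\mathbb E\|\nabla\varphi(u)\|^2.$$

*Proof.* Rescale to $\varsigma=1$ and let $\psi$ be the odd part of $\varphi$. Gaussian integration by parts gives

$$\mathbb E[\psi^2\|u\|^2]=d\,\mathbb E\psi^2+2\mathbb E[\psi\langle u,\nabla\psi\rangle]\le d\,\mathbb E\psi^2+\tfrac12\mathbb E[\psi^2\|u\|^2]+2\mathbb E\|\nabla\psi\|^2.$$

Since $\mathbb E\psi=0$, the Poincaré inequality yields $\mathbb E\psi^2\le\mathbb E\|\nabla\psi\|^2\le\mathbb E\|\nabla\varphi\|^2$. Finally, $2d+4\le6d$. ∎

**Lemma A.3.** *The average $\bar X$ of $N$ i.i.d. $m\times d$ matrices with $\mathbb E\|X_i\|^2\le1$ satisfies $\mathbb E\|\bar X-\mathbb E\bar X\|^2=\mathcal O(\log(2d)/N)$.*

*Proof.* For $p\ge2$, the Schatten norm satisfies $\frac12(\|X+Y\|_p^2+\|X-Y\|_p^2)\le\|X\|_p^2+(p-1)\|Y\|_p^2$ [24]. Apply this inductively to the symmetric matrices $X_i-X_i'$, where $X_i'$ are independent copies. Jensen's inequality and $\|\cdot\|\le\|\cdot\|_p\le d^{1/p}\|\cdot\|$ give the bound $4(p-1)d^{2/p}/N$. Take $p=2+\log d$. ∎

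**Lemma A.4.** *Let $s\in\{\pm1\}^{k\times M}$ be uniform, with vector of row sums $S$. Suppose that an algorithm makes at most $kM/40$ queries, where the answer to each basis query depends on at most one entry of $s$, determined by that query. Let $y\in\mathbb R^k$ be its output.*

*(a) If it is classical, then $\mathbb P(\|y-S\|\le\sqrt{kM}/20)\le2^{-k/4}$.*

*(b) If it is quantum, then $\mathbb P(\|y-S\|\le\sqrt k/4)\le2^{-k/4}$.*

*Proof.* The entropy bound gives $B\triangleq\sum_{i\le k/16}\binom ki\le2^{0.34k}$.

(a) Condition on the internal randomness and the entries read. The unread entries remain independent and uniform. At least $0.9k$ rows have $M'\ge3M/4$ unread entries. In such a row, each value of $S_i$ has probability at most $\min\{1/2,1/\sqrt{M'}\}$. At most $\lceil\sqrt M/5\rceil$ possible values satisfy $|y_i-S_i|<\sqrt M/5$, so this inequality has probability at most $1/2$.

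On the event in (a), the inequality fails for at most $k/16$ rows. A union bound over the failing set gives $B\,2^{-(0.9-1/16)k}\le2^{-k/4}$.

(b) The row product $\pi_i=\prod_ls_{i,l}$ equals $(-1)^{(M-S_i)/2}$. Round $y_i$ to the nearest integer congruent to $M$ modulo 2, and use this formula to obtain a guess $\hat\pi_i$. On the event in (b), $\hat\pi$ and $\pi$ differ in at most $k/16$ places.

Every matrix entry of the oracle is affine in $s$. Hence the probability of a given guess $\hat\pi$ is a polynomial in $s$ of degree at most $kM/20$. Let $P_{\hat\pi}(\pi)$ be its conditional expectation given $\pi$. A multilinear monomial survives this averaging only if it is a product of whole rows, so $P_{\hat\pi}$ has degree at most $k/20$.

Because $P_{\hat\pi}\ge0$, each of its Fourier coefficients is at most $\mathbb EP_{\hat\pi}$ in absolute value. Thus $P_{\hat\pi}\le B\,\mathbb EP_{\hat\pi}$ everywhere. Sum over the $B$ vectors $\pi$ near each guess and use $\sum_{\hat\pi}\mathbb EP_{\hat\pi}=1$. The probability is at most $2^{-k}B^2\le2^{-k/4}$. ∎

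## B Analysis of the Hard Instance

We first check that the instance belongs to the class.

**Lemma B.1.** *If $1320\epsilon J^2\le1$, then $f$ and every $G(\cdot;\zeta)$ are 1-Lipschitz, Assumption 3.2 holds, and*
$$\Phi(0)-\inf\Phi\le10^4(2J+1)2^JA\epsilon.$$
*Moreover, $\Phi$ is given by (4) and (5) with $\Psi=\ell_t$ at each leaf $t\le T$.*

*Proof.* The median in (3) lies between $\ell_t$ and $\ell_t^0$, hence in $[-D_0,0]$. By induction, $\Psi\in[-D_j,0]$ at height $j$, using $\phi_t\ge-2r$. Also $D_j=200\cdot2^j+2jr_j\le(2j+1)r_j$. This proves the gap bound.

In each line of (4), the two weights lie in $[0,1]$, at most one is nonzero, and both depend only on $z_j$. A gate therefore does not increase Lipschitz constants with respect to $y$ or the other blocks. Leaves are 4-Lipschitz in $x$, and a gate of height $j$ adds at most $4+32D_{j-1}/r_j$ to the constant for $z_j$. Thus $\Psi_{\rm root}$ is $32j$-Lipschitz in $z_j$. It follows that $f$ has Lipschitz constant at most $660\epsilon J^2\le1/2$ in its first argument and $1/2$ in $y$.

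Likewise $\|Y_{\rm root}\|\le a\le\sigma_0$, and its Lipschitz constant is at most $\sum_j32a/r_j\le1/2$.

Finally, whenever a child has nonzero weight in $\Psi$, it has weight one in $Y$. So if leaf $t$ contributes to $\Psi_{\rm root}$ at $x$, then $\mathbb EY_{\rm root}(x;\zeta)=\theta_t$, and the median in (3) equals $\ell_t$. ∎

The next lemma locates all stationary points.

**Lemma B.2.** *Every $(1,\epsilon)$-Goldstein stationary point satisfies $\|z_1-q_T\|\le r_1/16$.*

*Proof.* Given $x$, walk down from the root. At gate $t$, go left if $\lambda_t\ge6$ throughout $\mathbb B_2(x)$, go right if $\lambda_t\le1$ throughout $\mathbb B_2(x)$, and otherwise stop. Reaching leaf $T+1$ gives the claimed inequality.

In every other case we find a unit direction along which $\Phi/(10\epsilon)$ decreases at rate at least $0.15$ throughout $\mathbb B_2(x)$. This implies $\operatorname{dist}(0,\partial_1\Phi(x))\ge1.5\epsilon$.

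Suppose the walk ends at gate $t$ or at leaf $t\le T$. We move only the block $z$ of gate $t$. Let $u=(q_t-z)/\|q_t-z\|$, computed at $x$. If $z$ is at distance at least 40 from a point, then the gradient of the distance to that point changes by at most $0.1$ on $\mathbb B_2(z)$.

*The walk stops at gate $t$.* Here $40\le r/16-2<\|z-q_t\|<3r/8+2$. Since $\phi_t\le4\|z-q_t\|-2r$, we have $\phi_t\le-1$ on the ball. Hence $c_t=\phi_t+1$ and $\ell_t$ is constant there. No other node below gate $t$ depends on $z$.

Moving along $u$ decreases $\|z-q_t\|$ at rate at least $0.9$. The two weighted terms of $\Psi$ in (4) do not increase, because $\Psi_{\mathrm L}+D_{j-1}\ge0\ge\Psi_{\mathrm R}$. The remaining dependence on $z$ is $2\|z\|+3\|z-q_t\|$, which decreases at rate at least $0.7$.

*The walk reaches leaf $t$.* It turned left at gate $t$, so $\|z-q_t\|\ge3r/8$. On the ball, the terms depending on $z$ are

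$$\|z\|+c_t+\ell_t=\min\big\{\|z\|,\ 2\|z\|+3\|z-q_t\|-3r-199\big\}.$$

If $\phi_t(z)\le191$, the second expression is the minimum throughout the ball, and $u$ works as before.

Otherwise $\|z\|>47$, since $\phi_t\le4\|z\|$. Let $u_0=-z/\|z\|$. If $\langle u_0,u\rangle\le-1/2$, the law of cosines would give $r\ge\|z-q_t\|+\|z\|/2$, and hence $\phi_t\le0$. Therefore $\langle u_0,u\rangle>-1/2$. Along $u_0+u$, both $\|z\|$ and $\|z-q_t\|$ then have derivative at most $-0.5+0.2$ throughout the ball. Since $\|u_0+u\|\le2$, the normalized direction has rate at least $0.15$. ∎

For $t\in[T]$, define the *truncated instance* $I_t$ as follows. Every gate numbered at least $t$ copies $\Psi$ and $Y$ from its left child, and leaf $t$ uses $\Psi=\ell^0_t$. This removes all leaves after $t$. Consequently:

- $I_t$ does not depend on $q_t,\dots,q_T$ or on $s_{t+1},\dots,s_T$.
- Its outer function does not depend on $s_t$, and each inner component depends on at most one entry of $s_t$.

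Set $\alpha\triangleq10\Lambda/\sqrt d$ and $\tau\triangleq48000\,\epsilon\alpha$. Call $x$ *aligned* with $q_t$ if $|\langle z,q_t\rangle|>\alpha r\|z\|$. An inner query at $x$, or an outer query at $(x/2,y)$, is *$t$-revealing* if $x$ is aligned with one of $q_t,\dots,q_T$. An outer query is also $t$-revealing if $\|y-\theta_t\|\le\tau$.

**Lemma B.3.** *Let $\alpha\le1/12$. Near any query that is not $t$-revealing, the instance (5) agrees with $I_t$. Every $(1,\epsilon)$-Goldstein stationary point is aligned with $q_T$.*

*Proof.* If $x$ is not aligned with $q_{t'}$, then in the block of gate $t'$,

$$\|z-q_{t'}\|\ge r\sqrt{1-\alpha^2},\qquad|\phi_{t'}-\phi^0_{t'}|\le6\alpha\|z\|.$$

The first inequality and Lemma B.2 prove the second claim. The first inequality also gives $\lambda_{t'}>6$. Since $\phi^0_{t'}\ge\|z\|$, the second gives $\phi_{t'}\ge\|z\|/2\ge0$. Thus every gate $t'\ge t$ copies its left child near a query that is not $t$-revealing.

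At leaf $t$, we have $\ell_t=\ell^0_t=0$ if $\|z\|\ge400$, and $|\ell_t-\ell_t^0|\le2400\alpha$ otherwise. For an outer query, $\|y-\theta_t\|/(20\epsilon)>2400\alpha$. So the median in (3) equals $\ell_t^0$ in a neighborhood. ∎

We now add up the costs of the traps.

**Lemma B.4.** *Suppose that $\min\{d,1/\epsilon\}\ge C\Lambda^2$, $50\Lambda\le k\le m-d$, $kM\le n$ and $a\le\sigma_0$. Suppose also that $a\ge20\tau\sqrt{kM}$ in the classical model, or $a\ge20\tau\sqrt k\,M$ in the quantum model. Then the number of queries needed to solve Problem (1) is*

$$\Omega\Big(kM\Big(1+\frac R{\Lambda\epsilon\max\{1,a\}}\Big)\Big).$$

*Proof.* Choose the largest $J\ge1$ with $10^4(2J+1)2^JA\epsilon\le R$.

If there is none, take $J=A=1$ and let $Y_{\rm root}$ be the vector of leaf 1, independent of $x$. Lemmas B.1–B.3 remain valid for this variant: the condition $A\ge a$ was used only for the Lipschitz constant of $Y$, and now $\mathbb EY_{\rm root}=\theta_1$ everywhere. Its gap is at most $6\cdot10^4\epsilon\le R$.

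In both cases $J\le2\Lambda$ and $T=\Omega(1+R/(\Lambda\epsilon\max\{1,a\}))$. For large $C$, the hypotheses of Lemmas B.1 and B.3 hold.

Consider an algorithm with $Q=T\lfloor kM/40\rfloor$ queries, split into $T$ equal phases. In the *hybrid run*, phase $t$ is answered by $I_t$. Fix a query in phase $t$ of this run. In the quantum model, consider the result of measuring the query register just before that call.

The query is independent of $q_t,\dots,q_T$. By spherical concentration, it is aligned with one of them with probability at most $2T\exp(-\lfloor d/J\rfloor\alpha^2/2)\le2Te^{-12\Lambda}$.

Given all hidden variables except $s_t$, the query is produced by an algorithm of the kind in Lemma A.4, since earlier phases do not involve $s_t$. We have $\theta_t=aS/(kM)$, where $S$ is the vector of row sums of $s_t$. The hypothesis on $a$ therefore gives $\mathbb P(\|y-\theta_t\|\le\tau)\le2^{-k/4}$.

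Since $T\le R/\epsilon\le e^\Lambda$, the query is $t$-revealing with probability at most

$$\beta\triangleq2e^{-11\Lambda}+e^{-8\Lambda}.$$

The output of the hybrid run is independent of $q_T$, so it too is aligned with $q_T$ with probability at most $\beta$.

In the classical model, Lemma B.3 shows that the real and hybrid runs coincide until a revealing query occurs. The success probability is at most $(Q+1)\beta$.

In the quantum model, defer all measurements. Let $\psi_i$ be the hybrid state before query $i$, and let $\Pi_i$ project onto the queries that are revealing for its phase. By Lemma B.3, the real and truncated oracles agree outside the range of $\Pi_i$. Replacing the calls one at a time shows that the final states satisfy

$$\|\psi^{\rm real}-\psi^{\rm hyb}\|\le2\sum_{i=1}^Q\|\Pi_i\psi_i\|.$$

Let $\Pi$ project onto outputs aligned with $q_T$. We have shown that $\mathbb E\|\Pi_i\psi_i\|^2\le\beta$ and $\mathbb E\|\Pi\psi^{\rm hyb}\|^2\le\beta$, with expectation over the instance. Minkowski's inequality bounds the success probability by $\mathbb E\|\Pi\psi^{\rm real}\|^2\le(2Q+1)^2\beta$.

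In both models $kM\le\sigma_0^2/\tau^2\le b\le e^{2\Lambda}$, so $2Q+1\le e^{3\Lambda}$. The average success probability is at most $e^{6\Lambda}\beta<1/2$. Hence the algorithm fails to solve some instance. ∎

### B.1 Proof of Theorem 4.1

*Proof.* Take $a=\epsilon\mu/\sqrt{d\kappa}$, which is at most $\sigma_0$ because $\mu\le\sqrt{b\kappa}$. Define $k_0$ by $20\tau\sqrt{k_0}=\epsilon\sqrt{\kappa/d}$. Then $k_0=c\kappa/\Lambda^2$ for an absolute constant $c<1/2$, and $k_0\ge100\Lambda$ for large $C$. Choose

$$(k,M)=\begin{cases}\big(\lceil50\Lambda\rceil,\ \lfloor k_0/k\rfloor\big)&\text{(classical)},\\ \big(\lfloor k_0\rfloor,\ \lfloor\mu/\kappa\rfloor\big)&\text{(quantum)}.\end{cases}$$

In the classical case, $k\le d\le m-d$, $\mu=\kappa$ and $20\tau\sqrt{kM}\le20\tau\sqrt{k_0}=a$. In the quantum case, $k\le m/2\le m-d$ and $20\tau\sqrt k\,M\le20\tau\sqrt{k_0}\,\mu/\kappa=a$.

In both cases $kM\le\mu\le n$ and $kM=\Omega(\mu/\Lambda^2)$. Apply Lemma B.4, note that $\mu/\max\{1,a\}=\min\{\mu,\sqrt{d\kappa}/\epsilon\}$, and undo the scaling of Remark 3.4. ∎

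## C Convergence Analysis of Algorithm 2

We start with the bias, second moment and cost of the estimator (6).

**Lemma C.1.** *Suppose that $\|x-\bar x\|\le1/2$ and $\|\bar y-g(\bar x)\|\le\rho\epsilon/200$. Let $h_*=\lceil C'\Lambda\rceil$ for a large absolute constant $C'$. Then $\|\mathbb Ev-\nabla\Phi_\rho(x)\|\le\epsilon/100$ and $\mathbb E\|v\|^2\le\Gamma^2$, where $\Gamma^2=\Theta(d\Lambda^4)$. The expected number of queries is $\mathcal O(\Lambda^2)$.*

*Proof.* The batch of a node is evaluated at no more than four points, and each leaf uses $h+2$ outer values. Thus $V_h$ costs $\mathcal O((h+1)2^h)$ queries, which gives the expected cost.

The function $\bar\Phi(p)\triangleq f(\bar y+g(p)-g(\bar x))$ is 1-Lipschitz and uniformly within $\rho\epsilon/200$ of $\Phi$. By (2), $\|\nabla\bar\Phi_\rho-\nabla\Phi_\rho\|\le\epsilon/200$.

Fix $h\le h_*$ and one leaf. Let $x_i=x+w_0+\dots+w_i$, with $x_{-1}=x$. Let $\mathcal F_i$ contain the randomness on the path of the leaf up to depth $i$, where $\xi$ belongs to depth $h$. Define

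$$W\triangleq\nabla\bar\Phi_{\rho_h}(x_h),\qquad X_i\triangleq\mathbb E[U-W\mid\mathcal F_i].$$

Since $\rho_{i+1}^2+\dots+\rho_h^2+\rho_h^2=\rho_i^2$, we have $\mathbb E[W\mid\mathcal F_i]=\nabla\bar\Phi_{\rho_i}(x_i)$.

*Individual terms.* For $j<h$, the value $H$ depends on $u_j$ only through $(g_j-g_{j+1})(p_j)$. So, almost everywhere, $\|\nabla_{u_j}H\|$ is at most $L_f(\xi)$ times the norm of the Jacobian of this difference. The point $p_j$ has a density and is independent of the batches. Given $p_j$, the Jacobians of $g_j$ and $g_{j+1}$ are thus averages of i.i.d. matrices with the same mean. Lemmas A.2 and A.3 give

$$\mathbb E\|U_j\|^2=\mathcal O(d\Lambda\,2^{j-h}).\tag{7}$$

For $j=h$, the same bound follows from Lemma A.2 alone.

*Conditional means.* The argument of $F$ in $H$ equals $\bar y+g(p_h)-g(\bar x)+\mathcal E$, where

$$\mathcal E=\sum_{j=0}^h\big((g_j-g)(p_j)-(g_j-g)(p_{j-1})\big).$$

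Given the points, these summands are independent and centered. Since $\mathbb E\|p_j-p_{j-1}\|^2\le2^{-j}$, we get $\mathbb E\|\mathcal E\|^2\le(h+1)2^{-h}$.

Let $-1\le i<h$. Translating $w_{i+1}$ has the same effect on $H$ as translating all of $u_{i+1},\dots,u_h$ by the same vector. Symmetry of the $u_j$ and differentiation of the Gaussian densities give

$$\mathbb E\Big[\sum_{j>i}U_j\,\Big|\,\mathcal F_i\Big]=\sum_{j>i}\frac{\mathbb E[Hu_j\mid\mathcal F_i]}{\rho_j^2}=\frac{\mathbb E[Hw_{i+1}\mid\mathcal F_i]}{\rho_{i+1}^2}.$$

After averaging over $\xi$, the value $H$ is within $\|\mathcal E\|$ of $\bar\Phi(p_h)$. Substituting $\bar\Phi(p_h)$ for $H$ turns the right side into $\mathbb E[W\mid\mathcal F_i]$. By (2), the mean squared error of this substitution is at most $(h+1)2^{-h}/\rho_{i+1}^2$. Adding the terms $j\le i$ by (7) and Minkowski's inequality yields

$$\mathbb E\|X_i\|^2=\mathcal O(d\Lambda^2\,2^{i-h}).\tag{8}$$

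This also holds for $i=h$, by (7) and $\|W\|\le1$.

For $i=-1$ and $h=h_*$, the substitution error is the entire bias. Since $\mathbb Ev=\mathbb EV_{h_*}$,

$$\|\mathbb Ev-\nabla\bar\Phi_\rho(x)\|^2\le128\,d\Lambda(h_*+1)2^{-h_*}\le(\epsilon/200)^2$$

for large $C'$. This proves the bias bound.

*Averaging over the tree.* For a node $\nu$ of depth $i$, the variable $X_i$ is the same for all leaves below $\nu$. Call it $X_\nu$, and assign $X_{-1}$ to the parent of the root. With $\bar W_h$ the average of $W$ over the leaves,

$$V_h-\bar W_h=X_{-1}+\sum_\nu2^{-\operatorname{depth}(\nu)}\big(X_\nu-X_{\operatorname{parent}(\nu)}\big).$$

Each difference is centered given the randomness outside the subtree of $\nu$, so all terms are orthogonal. By (8), $\mathbb E\|V_h-\bar W_h\|^2=\mathcal O(d\Lambda^32^{-h})$.

Given the $w_\nu$ of depth less than $h$, the vector $\bar W_h$ has mean $\bar W_{h-1}$ and averages $2^h$ independent vectors of norm at most one. Hence $\mathbb E\|\bar W_h-\bar W_{h-1}\|^2\le2^{-h}$. We conclude that

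$$\mathbb E\|v\|^2\le2\mathbb E\|V_0\|^2+2\sum_{h=1}^{h_*}2^h\,\mathbb E\|V_h-V_{h-1}\|^2=\mathcal O(d\Lambda^4).\qquad∎$$

### C.1 Proof of Theorem 5.1

*Proof.* Let $D=1/(2N)$ and choose

$$K=\Big\lceil\frac{400R}\epsilon\Big\rceil,\qquad N=\Big\lceil\Big(\frac{200\Gamma}\epsilon\Big)^2\Big\rceil,\qquad\eta=\frac D{\Gamma\sqrt N},\qquad\gamma=\frac{\rho\epsilon}{200(2+\log_2K)}.$$

Run each estimate in Step 1 with failure probability $1/(10K)$. For the analysis, replace any failed estimate by the exact mean. This changes the run with probability at most $1/10$. Each anchor is a sum of at most $2+\log_2K$ estimates, and each epoch stays within distance $1/2$ of its anchor. So Lemma C.1 applies at every step.

*Stationarity.* We follow [7]. Within epoch $i$, index the steps by $t$, and let $\nabla_t$ be the gradient of $\Phi_\rho$ at the point where $v_t$ is computed. Averaging over $\vartheta$ gives

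$$\mathbb E[\Phi_\rho(\bar x_{i+1})-\Phi_\rho(\bar x_i)]=\mathbb E\sum_t\langle\nabla_t,\Delta_t\rangle\le\mathbb E\sum_t\langle v_t,\Delta_t\rangle+\frac{DN\epsilon}{100}.$$

The regret bound for projected online gradient descent gives

$$\mathbb E\sum_t\langle v_t,\Delta_t\rangle\le D\Gamma\sqrt N-D\,\mathbb E\Big\|\sum_tv_t\Big\|.$$

Splitting $v_t-\nabla_t$ into a martingale difference and a bias gives $\mathbb E\|\sum_t(v_t-\nabla_t)\|\le\Gamma\sqrt N+N\epsilon/100$. Sum over the epochs and use $\Phi_\rho(0)-\inf\Phi_\rho\le R+1$. For a uniformly chosen epoch,

$$\mathbb E\Big\|\frac1N\sum_t\nabla_t\Big\|\le\frac{2(R+1)}K+\frac{2\Gamma}{\sqrt N}+\frac\epsilon{50}\le\frac\epsilon{25}.$$

Gaussian concentration gives $\mathbb P(\|\rho Z\|>1/2)\le e^{-4\Lambda}\le\epsilon/50$. Thus each $\nabla_t$ is within $\epsilon/25$ of the convex set $\partial_1\Phi(\bar x_i)$. By Markov's inequality, the output fails to be stationary with probability less than $1/10$.

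*Cost.* Step 2 uses $\mathcal O(KN\Lambda^2)=\tilde{\mathcal O}(dR\epsilon^{-3})$ queries in expectation. Stopping at ten times this bound adds at most $1/10$ to the failure probability.

By Lemma A.1, the first anchor costs $\tilde{\mathcal O}(1+\mu)$. A difference of level $l$ has standard deviation at most $\varsigma=\min\{2^l,2\sigma_0\}$. Let $u=\varsigma/\gamma$. Since $\min\{n,u^2\}\le\sqrt n\,u$ and $u=\tilde{\mathcal O}(\sqrt b)$, the cheapest estimator costs $\tilde{\mathcal O}(1+\sqrt\kappa\,u)$. The quantum estimator is needed only when $m\le b$, so its logarithms are bounded by powers of $\Lambda$.

Level $l$ occurs at most $K2^{-l}$ times. All differences together therefore cost

$$\tilde{\mathcal O}(K+K\sqrt\kappa/\gamma)=\tilde{\mathcal O}\big(R\epsilon^{-1}+R\sqrt{d\kappa}\,\epsilon^{-2}\big).$$

The total failure probability is at most $3/10$. Undoing the scaling of Remark 3.4 completes the proof. ∎
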